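# A DISTRIBUTED AND WORK-EFFICIENT PARALLEL HEURISTIC OF RATIO 1.32 FOR THE STEINER PROBLEM IN GRAPHS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A randomized heuristic is presented for the Steiner problem in graphs with polynomially bounded integer costs. With high probability its tree costs at most 1.32 times the optimum. It needs only polylogarithmically many computations of approximate shortest paths, spanning forests and sums along trees. Hence it runs in $\tilde O(\sqrt n+D)$ rounds of the CONGEST model, which is optimal up to logarithmic factors, and also in polylogarithmic parallel time with nearly linear work. To our knowledge no ratio below 2 was known under either bound. The best sequential ratio is not improved.

*Key words and phrases.* Steiner tree, approximation algorithm, distributed algorithm, parallel algorithm.

Let $G=(V,E)$ be a connected undirected graph with positive edge costs, and let $Z\subseteq V$ be a set of $p\ge2$ terminals. The Steiner problem is to find a cheapest tree of $G$ containing $Z$. Denote its cost by $c^*$. The spanning tree heuristic (STH) [11] finds a tree of cost at most $(2-2/p)c^*$. Diané and Plesník [6] proved the same bound for three refinements of STH running in $O(n^3)$ time, and showed that the ratio of each can tend to 2.

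Much smaller ratios are now attainable in polynomial time. Byrka, Grandoni, Rothvoß and Sanità [3] obtained $\ln4+\varepsilon$, which was lowered slightly in [9]. Li, Zeng, Zhang and Zhang [14] proved the ratio 1.288 and report a computer-assisted analysis giving $1.27913+\varepsilon$. These algorithms enumerate all sets of terminals up to a large constant size.

In contrast, STH needs just one shortest path computation and one spanning tree computation [16]. Together with [2, 19] this gives the ratio $2+\varepsilon$ in a nearly optimal number of distributed rounds, and in polylogarithmic parallel time with nearly linear work. (See also [13] for distributed algorithms.) We know of no published ratio below 2 with such resources. The parallel algorithm of Prömel and Steger [18] has ratio $5/3+\varepsilon$, but its work is far from linear. Our purpose is to reach the ratio 1.32 with the resources of STH, up to logarithmic factors.

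In Section 1 we estimate the cost of connecting a random subset of the leaves of a tree. In Section 2 we give a heuristic for truncated distances, which solves and rounds a linear program without listing its variables. In Section 3 it is applied to successive scales of distance.

Several ideas are taken from [14]: the reduction to a bounded range of distances, the linear program over groups of terminals, the use of terminals already served as points of attachment, and the splitting of an integral between two estimates. Solving a program again after each sampling goes back to [3]. The analysis in [14] uses an additional constraint for every small set of terminals, which we cannot afford. The new ingredients are a bound that needs no such constraints (Theorem 1) and the method of sampling by shortest paths (Lemmas 6 and 7).

Put $n:=|V|$ and $m:=|E|$, and let $D$ be the unweighted diameter of $G$. The symbol $\tilde O$ hides powers of $\log n$, and $t^+:=\max\{t,0\}$. In the CONGEST model each vertex initially knows the costs of its edges and whether it is a terminal. In one round it may send $O(\log n)$ bits along each edge. At the end it must know which of its edges are chosen.

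By a *basic operation* we mean one of the following computations, in $G$ or in the Cartesian product $G\times K_2$:

- a $(1+\eta)$-approximate shortest path tree, for polynomially bounded positive integer lengths and $\eta\ge1/\mathrm{polylog}\,n$;
- a minimum spanning forest of a subgraph, with its components labelled;
- for every vertex of a rooted tree, the sum or minimum of given numbers over its ancestors or descendants.

Each can be performed with high probability in $\tilde O(\sqrt n+D)$ CONGEST rounds, and on a PRAM with $\tilde O(m)$ work in polylogarithmic time. See [2, 19] for the first and [8, 10, 12] for the others. We shall prove:

**Theorem A.** *Let the edge costs be integers between 1 and $n^{O(1)}$. There is a randomized heuristic which, with probability at least $1-1/n$, returns a Steiner tree $T$ with*
$$c(T)\le1.32\,c^*.$$
*It uses $O(\log^5n)$ basic operations and polylogarithmic additional computation per vertex and edge. Thus it runs in $\tilde O(\sqrt n+D)$ CONGEST rounds, and on a PRAM with $\tilde O(m)$ work in polylogarithmic time.*

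Note that $1.32<2-2/p$ for every $p\ge3$. The number of rounds is optimal up to logarithmic factors, since $\tilde\Omega(\sqrt n+D)$ rounds are needed for any constant ratio even when $Z=V$ [5]. Our hidden constants are very large, and we make no claim about practical performance.

## 1. A bound for a single tree.

Let $T$ be a tree with nonnegative edge lengths. Suppose that its root $o$ has one child and every other node has no child or two children. Let $J$ be the set of childless nodes (leaves). For $A\subseteq J$, let $f(A)$ be the least length of a subforest joining every leaf of $A$ to $o$ or to a leaf of $J-A$.

For a function $g$ on the subsets of $J$, let $\bar g(q)$ be its mean value when each leaf is taken independently with probability $q$. We shall bound $f$ by two submodular functions and estimate their means.

For a node $z\ne o$, let $c_z$ be the length of the edge above $z$. Let $h_z$ be the distance from the parent of $z$ to the nearest leaf in the subtree of $z$. We name the children $r,l$ of an inner node $z\neq o$ so that
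$$a_z:=h_r\le b_z:=h_l .$$
Thus $h_z=a_z+c_z$. The *leader* $z^*$ is the leaf reached from $z$ by always passing to the child $r$.

Nonnegative numbers $s_z$ and $\sigma_z:=s_z+c_z$ are called *capacities* if $s_z=0$ for the child of $o$ and, at every inner node $z\ne o$,
$$s_l\ge\min\{a_z,\sigma_z\},\qquad s_r\ge\min\{b_z,\sigma_z\},\qquad e_z:=s_l+s_r-\sigma_z\ge0. \tag{1}$$

Given $A$, we pass amounts $t_z$ up the tree. A leaf $v$ has $t_v=\sigma_v$ if $v\in A$, and $t_v=0$ otherwise. The edge above $z$ consumes $\min\{c_z,t_z\}$ and passes on $t'_z:=(t_z-c_z)^+$. At inner nodes we use one of two rules. The first, for arbitrary capacities, is
$$t_z=\min\{\sigma_z,\ t'_l+t'_r\}. \tag{2}$$
The second, for the particular capacities $s_r=\sigma_z$ and $s_l=\min\{a_z,\sigma_z\}$, is
$$t_z=\sigma_z\ \text{ if } z^*\in A,\qquad t_z=\min\{s_l,\ t'_l+t'_r\}\ \text{ otherwise}. \tag{3}$$

**Lemma 1.** *Under either rule, $f(A)$ is at most the total consumption.*

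*Proof.* Let $X_z$ be the consumption below $z$. We prove two assertions about the leaves of $A$ in the subtree of $z$.

(a) They can be joined to $z$ or to leaves outside $A$ at cost at most $X_z$.

(b) If $t_z<\sigma_z$, they can be joined to leaves outside $A$ at cost at most $X_z+t_z$.

Both are clear for a leaf. They remain true when $z,X_z,t_z,\sigma_z$ are replaced by the parent of $z$, $X_z+\min\{c_z,t_z\}$, $t'_z$ and $s_z$. For (a), add the edge above $z$ if $t_z\ge c_z$, and use (b) otherwise. For (b), note that $t'_z<s_z$ implies $t_z<\sigma_z$.

At an inner node, (a) now follows by addition. Let $t_z<\sigma_z$. If (3) is used and $t_z=s_l$, then $t_z=a_z$ and $z^*\notin A$, and we add the path from $z$ to $z^*$ to the forest of (a).

In all other cases $t_z=t'_l+t'_r$. Call a child $y$ full if $t'_y=s_y$. By (1), at most one child is full. If neither is, use (b) for both. If $y$ is full and $y'$ is the other child, then $s_y<\sigma_z$, so (1) gives $t'_y\ge h_{y'}$. Use (a) for $y$ and (b) for $y'$, and join $z$ to the nearest leaf under $y'$.

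Finally, (a) for the edge at $o$ gives the lemma. □

Under (2) the consumption is at most
$$g_1(A):=\sum_{v\in A}\sigma_v,\qquad\text{and}\qquad g_1(J)=c(T)+\sum_z e_z. \tag{4}$$
The capacities for $g_1$ will be chosen later. Let $g_2(A)$ be the consumption under (3).

**Example 1.** Let $T$ have four leaves. Let the edges at the leaves and at $o$ have length 1, and the others length 0. With $s_l=s_r=1$ everywhere we get $g_1(A)=2|A|$, while $g_2(A)=|A|+1$ for $A\neq\emptyset$.

**Lemma 2.** *The function $g_2$ is nondecreasing and submodular.*

*Proof.* Every $t_z$ is nondecreasing in $A$, and hence so is $g_2$. Take two leaves $v,w$ and fix the membership of all the others. We must show that adding $w$ increases $g_2$ no more when $v$ is present than when it is absent.

Let $z$ be the lowest common ancestor of $v$ and $w$. Only the consumption on the path from $z$ to $o$ can depend on both leaves. If $z^*=v$, this consumption is independent of $w$ when $v$ is present, and we are done. The case $z^*=w$ is symmetric.

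Otherwise neither leaf is the leader of $z$ or of an ancestor of $z$. At each such ancestor, (3) is a nondecreasing concave function, of slope at most 1, of the amount arriving along the path. If $\psi$ has these three properties, so has $t\mapsto\min\{c,t\}+\psi((t-c)^+)$. By induction from the top, the consumption on the path is a nondecreasing concave function of $t_z$. It is therefore a concave function of $t'_l+t'_r$. Since $v$ increases only one summand and $w$ only the other, the assertion follows. □

Put
$$q_0=0.21,\quad \mu=0.108,\quad \mu_1=0.205,\quad \mu_2=0.0565,\quad \kappa=0.318,$$
so that $\kappa=q_0+\mu=\mu_1+2\mu_2$. Let $\rho_z:=(a_z-c_z)^+$ for inner nodes and $\rho_z:=0$ for leaves.

**Lemma 3.** *With the sum taken over the inner nodes $z\neq o$,*
$$\int_{q_0}^1\frac{\bar g_2(q)}q\,dq\le(1-q_0)c(T)+\sum_z(\mu a_z+\chi_z),$$
*where $\chi_z:=\mu_1\min\{a_z,c_z\}+\mu_2\min\{\rho_l,c_z\}+\mu_2\min\{\rho_r,c_z\}$.*

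*Proof.* Regard the edges as segments, and give each leaf $v$ a *tail*, the upward path of length $\sigma_v$. The tail first covers the edges above the nodes with leader $v$. These initial parts partition $T$. Unless the tail then ends at $o$, it arrives at a node $y$ through the child $l$ and has an *extension* of length at most $a_y$ above $y$. Each inner node $y\ne o$ starts exactly one extension.

Stop the tail of $v\in A$ at the first node $z$ where either $z^*\in A$ and $v\ne z^*$, or $l^*\in A$ and $v\notin\{z^*,l^*\}$. Let $Y_z$ be the total length travelled by the tails of $A$ below $z$. Let $u_z$ be the total remaining length of those that leave $z$ unstopped. We claim that
$$X_z\le Y_z,\qquad X_z+t_z\le Y_z+u_z .$$
Passing an edge preserves both inequalities, because the tails travel at least $\min\{c_z,u_z\}$ on it. At a node with $z^*\in A$ or $l^*\in A$, the surviving tail has remaining length $\sigma_z$ or $s_l$ respectively, so $t_z\le u_z$. At any other node no tail is stopped, and $t_z\le t'_l+t'_r$. This proves the claim. Hence $g_2(A)$ is at most the total length travelled.

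The initial parts contribute $q\,c(T)$ to the mean. Consider a point of the extension of $v$ on the $j$-th edge above $y$. It is reached only if $v\in A$ and $j$ other distinct leaves are outside $A$. These are $y^*$ and, at each further node, the leader of the child not containing $v$. So the point contributes at most
$$\int_{q_0}^1(1-q)^j\,dq=\frac{0.79^{\,j+1}}{j+1}.$$
This is less than $0.313=\mu+\mu_1$ for $j=1$, less than $0.1645=\mu+\mu_2$ for $j=2$, and less than $\mu$ for $j\ge3$. The extension has length at most $\min\{a_y,c_y\}$ on its first edge and at most $\rho_y$ beyond it. Summation gives the lemma. □

**Theorem 1.** *There are nonnegative nondecreasing submodular functions $g_1,g_2$ with $f\le g_1,g_2\le3c(T)$ and*
$$\int_0^{q_0}\frac{\bar g_1(q)}q\,dq+\int_{q_0}^1\frac{\bar g_2(q)}q\,dq\le1.318\,c(T).$$

*Proof.* By (4) and Lemmas 1 to 3, it suffices to find capacities for $g_1$ such that
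$$\sum_z(q_0e_z+\mu a_z+\chi_z)\le\kappa\,c(T). \tag{5}$$
Indeed, (5) also gives $g_1\le(1+\kappa/q_0)c(T)\le3c(T)$, and clearly $g_2\le c(T)$.

Let $P_z$ be the right side of (5) minus the left side, both restricted to the subtree of $z$ together with the edge above $z$. Put $\theta_z:=h_z+2\mu_2\rho_z/\kappa$. We show that, for every prescribed $s_z\ge0$, the numbers below $z$ can be chosen subject to (1) so that
$$P_z\ge\frac\kappa2\bigl(h_z+\min\{s_z,\theta_z\}\bigr). \tag{6}$$

For a leaf, $P_z=\kappa h_z$ and $\theta_z=h_z$. For an inner node we omit the index $z$ from $a,b,\sigma,e$ and put
$$Q:=P_l+P_r-q_0e-\mu a .$$
Then $P_z=Q+\kappa c_z-\chi_z\ge Q$. As $a+\sigma=h_z+s_z$, inequality (6) follows whenever
$$Q\ge\frac\kappa2(a+\sigma). \tag{7}$$
We distinguish three cases, using $\mu\le\kappa/2\le q_0$ and $\theta_l,\theta_r\ge a$.

*Case 1: $\sigma\le a$.* Take $s_l=s_r=\sigma$. Then $e=\sigma$ and
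$$Q\ge\kappa(a+\sigma)-q_0\sigma-\mu a=q_0a+\mu\sigma,$$
which gives (7).

*Case 2: $a<\sigma\le a+b$.* Take $s_l=a$ and $s_r=\min\{b,\sigma\}$. Then $e=a-(\sigma-b)^+$ and
$$Q\ge\frac\kappa2(3a+b)-\kappa a+q_0(\sigma-b)^+,$$
which again gives (7).

*Case 3: $\sigma>a+b$.* Start with $s_l=a$ and $s_r=b$. Distribute the further amount $\sigma-a-b$ continuously, giving it to a child $y$ with $s_y<\theta_y$ as long as there is one. Then $e=0$. If the whole amount is given to such children, then $Q\ge\frac\kappa2(2a+\sigma)-\mu a$, and (7) holds. Otherwise $s_l\ge\theta_l$ and $s_r\ge\theta_r$, so
$$Q\ge\kappa(a+b)+\mu_2(\rho_l+\rho_r)-\mu a\ge\kappa a+q_0a+\mu_2(\rho_l+\rho_r).$$
Hence $P_z\ge\kappa h_z+q_0a-\mu_1\min\{a,c_z\}\ge\kappa h_z+\mu_2\rho_z$, which implies (6).

For the child of $o$, inequality (6) yields (5). □

## 2. The sampling heuristic (SH).

In this section the edges of $G$ have nonnegative, polynomially bounded lengths, and $M\ge4$ is a constant. Let $d(u,v)$ be the minimum of $M$ and the distance from $u$ to $v$. We are given a root $o$ and a set $U$ of $k\ge1$ other vertices. Let $\mathrm{opt}$ be the least $d$-length of a Steiner tree for $U\cup\{o\}$.

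We want to connect $U$ to $o$ by buying *connections*. A connection is either a path of $G$ or a *virtual edge* of length $M$ between any two vertices. We maintain a set $A\subseteq U$ of unserved vertices and a set $S$ of *sources* already connected to $o$. The constants $K,\tau,\gamma,\delta$ will be fixed in the proof of Theorem 2.

As in colour-coding [1], take $O(\log n)$ random colourings of $V$ with $K$ colours. With high probability every set of at most $K$ vertices gets distinct colours in one of them. A *pattern* consists of one of these colourings and a rooted tree with at most $2K$ nodes whose leaves carry distinct colours. There are $O(\log n)$ patterns.

A *placement* $C$ of a pattern maps its nodes to $V$, sending each leaf to a vertex of $A$ of the right colour. It *covers* the images of the leaves. Patterns with no placement are ignored. An edge of the pattern, with parent placed at $u$ and child at $v$, is a *step* $(u,v)$ of $C$. If the root is placed at $u_0$, the price of $C$ is
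$$\omega(C):=d(u_0,S)+\sum_{\text{steps }(u,v)}\bigl(d(u,v)+\gamma\bigr).$$

For weights $x_C\ge0$, let $y_v$ be the total weight of the placements covering $v$. Put $B:=K(M+1)+2$ and
$$\Delta(x):=\sum_{v\in A}|y_v-1|,\qquad \Omega(x):=\sum_C\omega(C)x_C+B\Delta(x),\qquad L(S):=\min_x\Omega(x).$$
One-node patterns show that $0\le L(S)\le Mk$. Also, $L(S)$ cannot increase when $S$ grows.

The heuristic is the following, where Lemmas 6 and 7 are used with $\beta=\delta^2$.

**Step 1:** Put $A:=U$ and $S:=\{o\}$, and choose the colourings.

**Step 2:** Enlarge $S$ and find weights $x$ by Lemma 6. Join each new source to $o$ by a virtual edge.

**Step 3:** Sample and buy placements by Lemma 7. Move the covered vertices from $A$ to $S$.

**Step 4:** If $A\ne\emptyset$ and Step 3 has been done fewer than $\lceil\tau/\delta\rceil$ times, go to Step 2. Otherwise join each vertex of $A$ to $o$ by a virtual edge. STOP.

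The colourings, the basic operations and the estimates below can each be made to fail with probability at most $n^{-c}$, for any constant $c$. In the analysis we imagine every failed result replaced by a correct one. We account for this at the end of Section 3. Real numbers are kept to $O(\log n)$ significant bits, which is well within the tolerances allowed below.

**Lemma 4.** *Let $\xi\in(0,1]$ be constant and $1\le\lambda=O(\log n)$.*

(a) *Let offsets $\varphi(v)\in\mathbb R\cup\{\infty\}$ be given, not all infinite. Then $O(1)$ basic operations give every vertex $u$ a target $v$ and a connection to $v$, of length $\ell$, such that*
$$\varphi(v)+\ell\le\min_{v'}\bigl(\varphi(v')+d(u,v')\bigr)+\xi/\lambda .$$
*Another $O(1)$ operations buy the connections of any given set of vertices and notify their targets.*

(b) *Given $w\ge0$, all the sums $\sum_ve^{-\lambda d(u,v)}w(v)$ can be estimated with any fixed relative error by $O(\log n)$ basic operations.*

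*Proof.* (a) Shift the offsets so that the least one is $\varphi(v_0)=0$. In $G\times K_2$, keep the lengths in the first copy of $G$ and put length 0 in the second. Give the edge between the two copies of $v$ the length $M+\min\{\varphi(v),M\}$. The distance from the second copy to a vertex $u$ of the first is
$$M+\min_v\bigl(\varphi(v)+d(u,v)\bigr)\le2M .$$
Round all lengths up to positive multiples of a small enough inverse polynomial. Compute an approximate shortest path tree from a vertex of the second copy, with total additive error at most $\xi/\lambda$.

The tree path to $u$ is shorter than $3M$, so it crosses between the copies just once, say at $v$. If $\varphi(v)<M$, the target is $v$ and the connection is the rest of the path. Otherwise the target is $v_0$ and the connection is virtual. Lengths, purchases and notifications are obtained from sums over ancestors and descendants.

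(b) Suppose $w\ne0$. Following the use of exponential variables in [4, 17], take independent exponential variables $E_v$ of mean 1 and put $\varphi(v)=\lambda^{-1}\ln(E_v/w(v))$. Then
$$\exp\Bigl(\lambda\min_v\bigl(\varphi(v)+d(u,v)\bigr)\Bigr)$$
is exponentially distributed, and its rate is the required sum. Part (a) gives its value within a factor $e^{\xi}$. Take $\xi$ small, and invert the average of $O(\log n)$ independent repetitions. □

We call an application of (a) a *search*. Note that its connections satisfy $d(u,v)\le\ell\le d(u,v)+\xi/\lambda$.

The weights will be stored implicitly, by one number $\alpha_v$ for each $v\in A$:
$$x_C=\exp\bigl(\lambda(\alpha(C)-\omega(C))\bigr). \tag{8}$$
Here $\alpha(C)$ is the sum of the $\alpha_v$ over the vertices covered by $C$.

For a node $i$ of a pattern, let $m_i(u)$ be the total weight of the placements of that pattern which put $i$ at $u$. These numbers obey a sum-product version of the recursion in [7]. Put $\Gamma(u,v)=e^{-\lambda(d(u,v)+\gamma)}$. For a leaf $i$, let $w_i(v)=e^{\lambda\alpha_v}$ at its permitted positions and $w_i(v)=0$ elsewhere. For a node $i$ with children $j$, let
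$$w_i=\prod_j\Gamma w_j,\qquad \hat w_j=\Gamma\Bigl(\hat w_i\prod_{j'\ne j}\Gamma w_{j'}\Bigr),$$
where products are pointwise and $\hat w(u)=e^{-\lambda d(u,S)}$ at the root. Then $m_i=w_i\hat w_i$.

All terms are nonnegative, and a pattern needs only $O(1)$ applications of $\Gamma$. Hence by Lemma 4 all the $w_i$, $m_i$ and $y_v$ can be estimated with any fixed relative error by $O(\log^2n)$ basic operations.

**Lemma 5.** *For every constant $\beta\in(0,1)$, $O(\log^3n)$ basic operations find weights (8), with $\lambda=O(\log n)$, such that*
$$\Delta(x)\le\beta k,\qquad \Omega(x)\le L(S)+\beta k. \tag{9}$$

*Proof.* We use an exponential potential, as is usual for positive linear programs [15]. Let $N=n^{O(1)}$ bound the number of placements. Choose a small constant $\zeta$ with $\theta:=16K^2\zeta\le1$, and put $\lambda=\zeta^{-1}\ln(4nN)$.

Start with all $\alpha_v=-1$. In each iteration find estimates with $|\tilde y_v-y_v|\le\zeta y_v$, and put $\tilde\Delta=\sum_v|\tilde y_v-1|$. Stop if $\tilde\Delta\le\theta|A|$. Otherwise raise $\alpha_v$ by $\zeta/\lambda$ where $\tilde y_v<1$, and lower it by the same amount elsewhere.

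If $\alpha_v>M+\frac12$, a one-node placement gives $y_v\ge2$. Therefore $\alpha_v\le M+1$ throughout. If $\alpha_v<-K(M+1)-1$, then $y_v\le Ne^{-\lambda}\le\frac14$. Therefore $\alpha_v\ge-B+\zeta$ throughout.

Consider $\Psi:=\lambda\sum_v\alpha_v-\sum_Cx_C$. An iteration multiplies each $x_C$ by some $e^h$ with $|h|\le K\zeta$, and $e^h\le1+h+h^2$. Since $\sum x_C\le\sum y_v$, the increase of $\Psi$ is at least
$$\zeta\tilde\Delta-2K^2\zeta^2\sum_vy_v .$$
Here $\sum y_v\le2(|A|+\tilde\Delta)\le4\tilde\Delta/\theta$, so the increase is at least $\zeta\theta|A|/2$. Initially $\Psi\ge-\lambda|A|-1$, and always $\Psi\le\lambda(M+1)|A|$. Thus there are $O(\log n)$ iterations.

At the end, $\sum y_v\le4|A|$ and $\Delta(x)\le(\theta+4\zeta)|A|$. From (8) and the inequality $t\ln(1/t)\le t\ln N+1/N$ we get
$$\sum_C\omega(C)x_C\le\sum_v\alpha_v+B\Delta(x)+5\zeta|A| .$$

Put $\alpha'_v=\alpha_v-\zeta$. As $x_C\le4n$, we have $\alpha'(C)\le\omega(C)$ for every $C$. Also $|\alpha'_v|\le B$. Hence any weights $x'$ satisfy
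$$\Omega(x')\ge\sum_v\bigl(\alpha'_vy'_v+B|y'_v-1|\bigr)\ge\sum_v\alpha'_v .$$
Consequently $\Omega(x)\le L(S)+2B\Delta(x)+6\zeta|A|$. A sufficiently small $\zeta$ gives (9). □

For a node $j$ with parent $i$, put
$$P_j(v\mid u):=\frac{\Gamma(u,v)w_j(v)}{(\Gamma w_j)(u)},\qquad \pi_j(u,v):=m_i(u)P_j(v\mid u).$$
The weight of a placement equals the value of $m$ at its root, multiplied by the $P_j$ of all its steps. Thus $\pi_j(u,v)$ is the total weight of the placements making the step $(u,v)$ at $j$, and $\sum_u\pi_j(u,v)=m_j(v)$.

One search lets every vertex $u$ draw from $P_j(\cdot\mid u)$, but these draws are strongly dependent.

**Example 2.** Let $G$ be a star whose leaves are the vertices of $U\cup\{o\}$, and consider placements with all inner nodes at the centre. One search gives the centre only one target. So even if these placements have total weight proportional to $k$, polylogarithmically many searches reach only polylogarithmically many leaves through them. The remedy is to make the centre a source, at the single cost $M$.

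In general, for a constant $\Lambda\ge1$, call a step $(u,v)$ at $j$ *diffuse* if
$$\pi_j(u,v)\le m_i(u)m_j(v)/\Lambda .$$
Let $H(x)$ be the sum of $\pi_j(u,v)$ over all diffuse steps of all patterns. We show that a few new sources make $H$ small, and then that the other steps cause few collisions.

**Lemma 6.** *For every constant $\beta\in(0,1)$ there is a constant $\Lambda$ with the following property. By $O(\log^3n)$ basic operations one can add at most $\beta k$ sources in expectation, and find weights (8) which satisfy (9) for the enlarged $S$ and have $\mathbb E\,H(x)\le\beta k$.*

*Proof.* Put $S_0=S$. Given $S_t$, find $x^t$ by Lemma 5 with accuracy $\beta'\le\beta$. Let $m(u)$ be the sum of $m_i(u)$ over all nodes of all patterns. Since $\sum_C x^t_C\le2k$, we have $\sum_um(u)\le4Kk$.

Take estimates with $m\le\tilde m\le2m$. Form $S_{t+1}$ by adding each vertex $u$ independently with probability $1-e^{-\nu\tilde m(u)}$, where $\nu$ is a constant. This adds at most $8K\nu k$ sources in expectation.

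In every placement, cut all steps $(u,v)$ with $d(v,S_{t+1})\le d(u,v)$. In each resulting part, discard the nodes with no original leaf in their subtree. The nonempty parts are again placements, and together they cover the same vertices. Their total price with respect to $S_{t+1}$ is less than the old price by at least $\gamma$ for each cut.

Fix $j$ and $v$, and list the vertices $u_1,u_2,\dots$ with a diffuse step to $v$ in order of nondecreasing $d(u,v)$. The step $(u_s,v)$ is cut if one of $u_1,\dots,u_s$ becomes a source. So the expected weight of the uncut steps in this list is at most
$$\frac{m_j(v)}\Lambda\sum_sm_i(u_s)\exp\Bigl(-\nu\sum_{s'\le s}m_i(u_{s'})\Bigr)\le\frac{m_j(v)}{\nu\Lambda}.$$
Summing over $j$ and $v$, we obtain
$$\mathbb E\,L(S_{t+1})\le\mathbb E\,L(S_t)+\beta'k-\gamma\Bigl(\mathbb E\,H(x^t)-\frac{4Kk}{\nu\Lambda}\Bigr).$$

Return $S_t$ and $x^t$ for a uniformly random $t\in\{0,\dots,t_0-1\}$. Since $0\le L\le Mk$, telescoping gives
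$$\mathbb E\,H\le\Bigl(\frac M{\gamma t_0}+\frac{\beta'}\gamma+\frac{4K}{\nu\Lambda}\Bigr)k .$$
Choose $t_0$ and $\beta'$ so that the first two terms are at most $\beta/3$ each. Then put $\nu=\beta/(8Kt_0)$ and $\Lambda=12K/(\nu\beta)$. □

**Lemma 7.** *Let $\beta,\delta\in(0,1)$ and $\Lambda\geq1$ be constants, and let the weights (8) satisfy $\Delta(x)\le k$. By $O(\log^2n)$ basic operations one can connect a random set $Y\subseteq A$ to sources, with expected total length at most $\delta\Omega(x)+\beta k$, so that*
$$\sum_{v\in A}\bigl(\delta-\Pr[v\in Y]\bigr)^+\le\delta\Delta(x)+\delta KH(x)+(5\delta^2+\beta)k .$$

*Proof.* We first describe an exact experiment. For each pattern take $R=\lceil4^K\Lambda\rceil$ independent *batches*. In a batch, start at each vertex $u$ an independent Poisson number of tokens, with mean $(\delta/R)\,m_{\rm root}(u)$.

For each nonroot node $j$, draw fresh exponential variables $E_v$, shared by all tokens of the batch. A token which has placed the parent of $j$ at $u$ places $j$ at the vertex minimizing $E_v/P_j(v\mid u)$. This vertex has distribution $P_j(\cdot\mid u)$. Hence, over all batches, the expected number of tokens producing $C$ is $\delta x_C$, and the expected total price is at most $\delta\Omega(x)$.

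For $v\ne v'$ we claim that
$$\Pr[u\text{ chooses }v\text{ and }u'\text{ chooses }v']\le2PP', \tag{10}$$
where $P=P_j(v\mid u)$ and $P'=P_j(v'\mid u')$. Write $E_v=Pt$ and $E_{v'}=P't'$. The event requires
$$E_z\ge\max\{tP_j(z\mid u),\ t'P_j(z\mid u')\}\quad\text{for all } z .$$
These lower bounds sum to at least $\max\{t,t'\}$. So the probability is at most $PP'\int_0^\infty\!\int_0^\infty e^{-\max\{t,t'\}}\,dt\,dt'=2PP'$.

Fix a batch and a node $j$ of depth $h$. Count the ordered pairs of distinct tokens which place $j$ at $v$ and $v'$ respectively, and make no diffuse step on the path from the root to $j$. We show that their expected number is at most
$$2^h(\delta/R)^2\bigl(m_j(v)m_j(v')+\Lambda m_j(v)\mathbf 1_{v=v'}\bigr). \tag{11}$$
At the root this follows from the Poisson distribution. Assume it for the parent $i$ of $j$. The variables drawn for $j$ are independent of the positions of $i$.

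For $v\ne v'$ the two tokens must come from different vertices, and (10) gives (11). For $v=v'$, bound the probability of the common choice by $P_j(v\mid u)$. By the definition of a diffuse step,
$$\sum_{u':\ (u',v)\text{ not diffuse}}m_i(u')\le\Lambda .$$
Hence each of the two terms in the bracket of (11) for $i$ contributes at most $\Lambda m_j(v)$. This proves (11).

Let $N_v$ count the tokens that cover $v$ and make no diffuse step at all. Then $\mathbb EN_v=\delta y^\circ_v$, where $y^\circ_v\le y_v$ and $\sum_v(y_v-y^\circ_v)\le KH(x)$. In a given pattern only one leaf can cover $v$. Pairs of tokens from the same batch are therefore counted by (11), while different batches are independent. Thus
$$\mathbb E\,N_v(N_v-1)\le\delta^2y_v^2+\frac{4^K\delta^2}R\,(y_v^2+\Lambda y_v).$$
If $y_v\le2$, this is at most $10\delta^2$, and so $\Pr[N_v\ge1]\ge\delta y_v^\circ-5\delta^2$. If $y_v>2$, then $\delta\le\delta|y_v-1|$. Summation gives the lemma for the exact experiment, without the terms $\beta k$.

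Now we implement the experiment. Tokens of a batch that place a node at the same vertex behave alike below that node. So it suffices to record which vertices are occupied. For each batch and nonroot node, make one search with offsets $\lambda^{-1}\ln(E_v/\tilde w_j(v))$, where $\tilde w_j$ estimates $w_j$, and buy the connections of the occupied vertices. Join the roots to $S$ by a search with offset 0 on $S$ and $\infty$ elsewhere. Let all estimates and searches have accuracy $\xi$.

The estimated and exact Poisson numbers can be coupled so that the expected number of unmatched tokens is $O(\xi k)$. A search makes the exact choice unless the two least values of $E_v/P_j(v\mid u)$ are within a factor $1+O(\xi)$. The least value has mean 1. Given this value and its index, the gap to the next one is exponential with rate at most 1. So the exception has probability $O(\xi)$.

Altogether $O(K\xi k)$ tokens differ in expectation. Each covers at most $K$ vertices and buys length at most $2K(M+1)$. Any other token buys length at most its price plus $2K\xi$. A sufficiently small $\xi$ completes the proof. □

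**Theorem 2.** *For suitable constants depending only on $M$, heuristic SH connects $U$ to $o$ by $O(\log^3n)$ basic operations, and the expected total length of its connections is at most*
$$1.318\,\mathrm{opt}+k .$$

*Proof.* Connectivity is clear. The number of operations follows from Lemmas 6 and 7, since Steps 2 and 3 are repeated $O(1)$ times.

We use [14, Lemma 4.1]: a set of nonroot vertices of a rooted tree can be partitioned into groups spanned by edge-disjoint subtrees, where each group has between $\ell$ and $2\ell-2$ members, except possibly one smaller group whose subtree contains the root. Apply this to an optimal tree, with $K\ge11M$ even and $\ell=K/2$.

For a group $J$, let $T_J$ be an optimal tree for $J\cup\{o\}$ under $d$. Then
$$c(T_J)\le M|J|,\qquad \sum_Jc(T_J)\le\mathrm{opt}+2Mk/K .$$
By shortcutting and inserting edges of length 0, bring each $T_J$ to the form of Section 1, with at most $2|J|$ nodes. Let $g_1$ and $g_2$ be the sums over the groups of the functions from Theorem 1.

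Consider a minimal forest attaining $f(A\cap J)$ in $T_J$. Each of its nontrivial components contains exactly one node that is $o$ or a served leaf. Rooted there, the component is a placement whose root lies in $S$. Hence at all times
$$L(S)\le\min\{g_1(A),g_2(A)\}+2\gamma k . \tag{12}$$

Below, the constants in $O(\cdot)$ depend only on $K$ and $M$. Let $A_t$ be the set $A$ after $t$ repetitions. Conditionally on the past, Lemmas 6 and 7 show that the next repetition buys expected length at most $\delta L(S)+O(\delta^2k)$, and that
$$\sum_{v\in A_t}\bigl(\delta-\Pr[v\in Y]\bigr)^+=O(\delta^2k). \tag{13}$$

Let $g$ be $g_1$, $g_2$ or the cardinality function. Let $g^q(A)$ be the mean of $g$ when each member of $A$ is retained independently with probability $q$. Then $g^q$ is nondecreasing and submodular. It is a sum of bounded functions of the disjoint groups. Put $\partial_v=g^q(A_t)-g^q(A_t-v)$, so that $0\le\partial_v=O(1)$.

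Submodularity gives $g^q(A_t-Y)\le g^q(A_t)-\sum_{v\in Y}\partial_v$. By (13), conditionally on the past,
$$\mathbb E\,g^q(A_{t+1})\le g^q(A_t)-\delta\sum_v\partial_v+O(\delta^2k)=g^{(1-\delta)q}(A_t)+O(\delta^2k).$$
The last equality is the first-order expansion in $\delta$, taken separately in each group. Iterating, we get
$$\mathbb E\,g(A_t)\le\bar g\bigl((1-\delta)^t\bigr)+O(t\delta^2k). \tag{14}$$

The function $\phi=\min\{\bar g_1,\bar g_2\}$ is nondecreasing, and $\delta\le-\ln(1-\delta)$. So by Theorem 1,
$$\delta\sum_{t\ge0}\phi\bigl((1-\delta)^t\bigr)\le\delta\phi(1)+\int_0^1\frac{\phi(q)}q\,dq\le1.318\sum_Jc(T_J)+O(\delta k).$$

By (12) and (14), the expected total length, including the virtual edges of Step 4, is at most
$$1.318\,\mathrm{opt}+\Bigl(\frac{2.636M}K+Me^{-\tau}+2\gamma(\tau+1)+O\bigl((\tau+1)^2\delta\bigr)\Bigr)k .$$
The first term in the bracket is below $1/4$. Choose $\tau$, then $\gamma$, then $\delta$, so that each of the other three is at most $1/4$. □

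## 3. The level heuristic (LH).

We now apply SH at increasing scales. After each application, a step of STH replaces the virtual edges by short paths where possible. Put $w=24000$ and $M=2^w$, and fix $o\in Z$.

**Step 1:** Choose $s\in\{0,\dots,w-1\}$ uniformly, and put $b_i=2^{s+w(i-1)}$ for $i\ge0$. Let $F:=(V,\emptyset)$ and $i:=1$.

**Step 2:** Give the edges of $F$ length 0 and every other edge $e$ the length $c(e)/b_{i-1}$. Let $U$ contain one terminal from each component of $F$ that meets $Z$ and avoids $o$. If $U\ne\emptyset$, run SH and add the paths it buys to $F$.

**Step 3:** Let $W$ be the vertex set of the components of $F$ that meet $Z$. With lengths $c(e)/b_{i-1}$, make a search with $\xi=\lambda=1$ and offset 0 on $W$, $\infty$ elsewhere. A *cell* consists of one such component and the vertices whose connection is a path that first meets $W$ in it. A *link* is an edge whose length, together with the lengths of the connections of its two ends, is at most $M$. Find a spanning forest of the cells by links. Add its links, and the paths from their ends to $W$, to $F$.

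**Step 4:** If $b_i<2c(G)$, put $i:=i+1$ and go to Step 2. Otherwise a spanning tree of the component of $F$ containing $o$ is the solution $T_{\rm LH}$. STOP.

There are $O(\log n)$ levels, and Step 3 takes $O(1)$ basic operations. Thus LH uses $O(\log^4n)$ basic operations.

Let $\mathrm{opt}_i$ and $k_i$ be the values of $\mathrm{opt}$ and $k$ at level $i$.

**Lemma 8.** *After level $i$, any two terminals at distance at most $b_i/2$ in $G$ are connected in $F$. Conditionally on the past, the expected cost added at level $i$ is at most $b_{i-1}(1.318\,\mathrm{opt}_i+k_i)$.*

*Proof.* Take a path between two terminals of scaled length at most $M/2$. Each of its edges is a link, since $M/2+2\le M$. The connections at the ends of a link are shorter than $M$ and hence are paths. So all cells met by our path become connected.

If SH buys $z$ virtual edges, then there are at most $z+1$ cells. Step 3 therefore adds scaled length at most $zM$, which is the length charged for those virtual edges. Now apply Theorem 2. □

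The first assertion also holds for $i=0$, because $b_0<1$. At the last level it shows that $T_{\rm LH}$ contains $Z$.

Let $T^*$ be an optimal Steiner tree, with its edges regarded as segments. For a point $x$ of $T^*$, let $h(x)$ be its distance in $T^*$ from $Z$, and put
$$I_i:=\{x:\ b_{i-1}/4<h(x)\le b_i/4\}.$$
Let $Q$ be a minimum spanning tree of $Z$ under the distances in $T^*$. Doubling $T^*$ shows that $Q$ has length at most $2c^*$. Let $R(t)$ be the number of edges of $Q$ longer than $t$. The next argument is adapted from [14, Section 3].

**Lemma 9.** *We have $k_i\le R(b_{i-1}/2)$ and*
$$b_{i-1}\,\mathrm{opt}_i\le c(I_i)+\tfrac12b_{i-1}R(b_{i-1}/2)+b_iR(b_i/2).$$

*Proof.* By Lemma 8, the ends of each edge of $Q$ of length at most $b_{i-1}/2$ are already connected in $F$. This gives the first assertion, and these edges cost nothing at level $i$. Each edge longer than $b_i/2$ costs at most $b_{i-1}M=b_i$.

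Replace every remaining edge $uv$ by its path in $T^*$. The two end pieces of length $b_{i-1}/4$ cost $b_{i-1}/2$ together. Any other point $x$ of the path has $h(x)\le b_i/4$. If $h(x)\le b_{i-1}/4$, then the terminal nearest to $x$ is closer to both $u$ and $v$ than they are to each other, contrary to $uv\in Q$. So $x\in I_i$. Taking the union of the paths proves the lemma. □

**Theorem 3.** *For integer costs between 1 and $n^{O(1)}$, and with failed results replaced as in Section 2, heuristic LH satisfies*
$$\mathbb E\,c(T_{\rm LH})\le1.319\,c^*.$$

*Proof.* The sets $I_i$ are disjoint, and $1.318\cdot\frac32+1<3$. Thus Lemmas 8 and 9 give
$$\mathbb E\,c(T_{\rm LH})\le1.318\,c^*+3\,\mathbb E\sum_{i\ge0}b_iR(b_i/2).$$
Each power $2^j$ occurs among the $b_i$ with probability at most $1/w$. For an edge of $Q$ of length $\ell$, the powers with $2^{j-1}<\ell$ sum to less than $4\ell$. Hence the last expectation is at most $8c^*/w$, and $24/w=0.001$. □

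Finally, run LH independently $O(\log n)$ times and keep the cheapest tree. By Markov's inequality one run exceeds $1.32\,c^*$ with probability at most $1319/1320$. With enough runs, all of them do so with probability at most $1/(2n)$.

Terminate every loop at the bound proved for it. The actual computation then differs from the analysed one only if some colouring, estimate or basic operation fails, and the total probability of this can be made at most $1/(2n)$. This proves Theorem A.
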